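# Doubly Exponential Growth in Inertia-Controlling Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case behavior of the inertia-controlling factorization of Forsgren and Murray is studied in exact arithmetic. Consider KKT-matrices with $n$ variables, $m$ constraints and largest element of magnitude one, whose constraint matrix has singular values above a fixed small constant. For fixed $m$ and initial pivot tolerance $\tau\le 1/4$, the worst-case final tolerance is shown to be $\tau^{(1+o(1))(n/m)^m}$, and the worst-case growth factor is $\tau^{-\Theta((n/m)^m)}$. For $n=3m+1$, growth can be doubly exponential in $m$ on matrices with polynomial condition number. This remains true if every step takes the admissible pivot of largest determinant, of largest least singular value, or of smallest multipliers. A different choice among the same pivot types has an exponential growth bound.

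**Keywords:** Inertia-controlling factorization, KKT-matrix, growth factor, pivot tolerance, negative curvature, modified Newton method.

## 1. Introduction

This paper concerns the linear algebra of Newton methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ Ax=b,$$

in which the $m$ rows of $A$ are linearly independent. With $H=\nabla^2f(x)$, the associated KKT-matrix

$$K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}$$

has order $N=n+m$. Forsgren and Murray [FM90] showed that one factorization $\Pi^TK\Pi=LBL^T$ yields feasible directions of descent and of negative curvature, provided only pivots of types $H^+$, $A^-$ and $HA$ are used while rows of $A$ remain. Such factorizations are now called *inertia-controlling*. They were studied further by Gould [Gou99], extended by Forsgren and Gill [FG98] and Forsgren [For02], and applied to regularized SQP methods by Gill *et al.* [GKR12].

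Algorithm 4.1 of [FM90] accepts a pivot when its determinant reaches a tolerance in magnitude, and lowers the tolerance when no pivot qualifies. Lemmas 4.3–4.5 of that paper show that the tolerance stays above a positive constant and that $\|L\|$ stays bounded. The convergence theory rests on these constants, but they are not estimated. Our purpose is to find out how far this guarantee can be strengthened.

Without restrictions on pivot types, the standard strategies have at most exponential element growth. The method of Bunch and Kaufman [BK77] has growth at most $2.57^{N-1}$, which is essentially attained, see Druinsky and Toledo [DT11]. Threshold pivoting with multipliers bounded by $\nu$ has growth at most $(1+\nu)^{N-1}$, see [DR83] and [AGL98]. Complete pivoting has growth $N^{O(\log N)}$, see [BP71] and [Bun71]. For recent work on the unsymmetric case, see Shah and Urschel [SU26]. We know of no earlier superexponential lower bound for inertia-controlling pivoting.

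We show that its worst case is of a different kind. For fixed $m$ and a uniformly full-rank $A$, the logarithm of the worst-case growth factor is of order $n^m$. The logarithm of the final tolerance is determined with its leading constant (Section 4). For example, with initial tolerance $0.1$, a matrix of order 41 gives growth of at least $10^{512}$. The Bunch–Kaufman bound at this order is below $10^{17}$.

Searching for the best pivot does not remove the difficulty, and neither does testing multipliers in place of determinants. In Section 5 we give matrices on which three standard measures of pivot quality agree at every step, and following them produces doubly exponential growth. The computed direction then captures only a doubly exponentially small fraction of the available negative curvature. In Section 6 it is shown that another rule, using the same pivot types, has an exponential growth bound.

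The examples are driven by a feedback. Large negative elements in the Schur complement make the useful $2\times2$ blocks negative definite, so that they may not be used. The best constraint pivot left has a size near the reciprocal of the growth so far. Beside it, a very small $H^+$ pivot looks acceptable, and taking that pivot raises the growth to a power.

## 2. Basics

### 2.1. Terminology

Arithmetic is exact, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The least singular value is denoted by $\sigma_{\min}$, and $e$ is a vector of ones. We call $K$ *normalized* if its largest element has magnitude one.

A symmetric matrix is identified with its quadratic form. Eliminating a set of variables whose principal submatrix is nonsingular means making the form stationary in those variables. The result is the Schur complement, and it does not depend on the order of elimination.

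### 2.2. Admissible pivots

Let $K_{11}$ be the principal submatrix factorized so far. Its Schur complement is partitioned, according to the remaining rows of $H$ and $A$, as

$$S=\begin{pmatrix}G&F^T\\F&-C\end{pmatrix}.$$

A pivot is *admissible* if it is an element $g_{jj}>0$ (type $H^+$), an element $-c_{ii}<0$ (type $A^-$), or a block

$$\begin{pmatrix}g_{jj}&f_{ij}\\f_{ij}&-c_{ii}\end{pmatrix}$$

with negative determinant (type $HA$).

The *first stage* of the factorization uses admissible pivots, and ends when no row of $A$ remains. The *second stage* factorizes the rest without restriction. For normalized $K$, the *growth factor* $\rho$ is the largest magnitude of an element of $K$ or of a Schur complement produced by the first stage.

During the first stage, a matrix $K_{11}$ containing $n_1$ rows of $H$ and $m_1$ rows of $A$ has inertia $(n_1,m_1,0)$. By [FM90, Lemmas 2.1 and 4.1], the $n_1\times n_1$ block $W$ of $K_{11}^{-1}$ associated with $H$ is then positive semidefinite. Hence $C$ is positive semidefinite too.

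### 2.3. Pivot rules

Algorithm 4.1 of [FM90] will be called the *tolerance rule*. It starts with a tolerance $\tau$. If some admissible pivot $P$ has $|\det P|$ at least equal to the tolerance, any such pivot may be taken. Otherwise an admissible pivot maximizing $|\det P|$ is taken, and the tolerance is *reduced* to that maximum. We write $\tau_*$ for the tolerance at the end of the first stage.

For a pivot $P$, let $E$ consist of the other rows of $S$ in the pivot columns. The *multipliers* are the elements of $EP^{-1}$, and $\ell(P)$ denotes their largest magnitude. An admissible pivot $P'$ *dominates* $P$ if

$$|\det P'|>|\det P|,\qquad \sigma_{\min}(P')>\sigma_{\min}(P)\qquad\text{and}\qquad \ell(P')<\ell(P).$$

A rule is *undominated* if it never takes a dominated pivot. Any rule that optimizes one of these three quantities over the admissible pivots is undominated, however ties are broken.

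## 3. A Family of KKT-Matrices

### 3.1. Definition

Split $\{1,\dots,p\}$ into consecutive nonempty groups $X_1,\dots,X_m$ of sizes $t_1,\dots,t_m$. Let $p_k$ be the last index of $X_k$, with $p_0=0$. Choose $\alpha\in(0,1/4]$, numbers $1=s_0>s_1>\dots>s_p>0$, and positive numbers $\eta_1,\dots,\eta_m$ such that

$$\eta_1\le4\alpha^2,\qquad \eta_{k+1}\le\eta_k/4,\qquad \eta_k\ge4\alpha^2s_{p_k}.\tag{3.1}$$

Put $\delta_j=1$ for $j\in X_1$ and $\delta_j=1/4$ otherwise, and define

$$z_j=\sqrt{\delta_j(s_{j-1}-s_j)},\qquad \beta_k=\alpha/\sqrt{\eta_k},\qquad\gamma=\sqrt3/2.$$

The $n=p+2m+1$ variables are $w\in\mathbb R^m$, $x\in\mathbb R^p$, $y\in\mathbb R^m$ and $v\in\mathbb R$. Introduce the linear forms

$$h=z^Tx+e^Ty+v/2,\qquad \xi_k=\gamma\sum_{j\in X_{k+1}}x_j\ \ (k<m),\qquad\xi_m=0.$$

The matrix $H$ is that of the quadratic form

$$\|w\|^2+\sum_j\delta_jx_j^2-\kappa v^2-h^2-\sum_k\xi_k^2,\tag{3.2}$$

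where $\kappa\in\{1/4,1/8\}$ is fixed in Lemma 3.1.

Let $U=(u_{rl})$ be the $m\times m$ unit lower-triangular matrix with every element below the diagonal equal to $1/2$. The matrix $A$ maps $(w,x,y,v)$ to $Ua$, where

$$a_k=\sqrt{\eta_k}\,(w_k+\xi_k)-\alpha y_k.$$

The rows of $K$ belonging to $A$ are labeled $\lambda_1,\dots,\lambda_m$. Thus the form of $K$ is (3.2) plus $2\sum_k\mu_ka_k$, where $\mu=U^T\lambda$.

The first lemma shows that these matrices are far from singular, however small the numbers $s_j$ are.

**Lemma 3.1.** *The matrix $K$ is normalized, and $\sigma_{\min}(A)\ge3\alpha/4$. Let $t=\max_kt_k$. For one of the two values of $\kappa$, the condition number of $K$ is $O(t^2n^3/\alpha^2)$, and that of the reduced Hessian in an orthonormal basis is $O(t^3)$. The implied constants are absolute.*

**Proof.** Normalization follows by inspection, using $z_j^2\le\delta_j$ and $\sqrt{\eta_k}\le2\alpha$. Since $U+U^T=\frac32I+\frac12ee^T$, we have $\sigma_{\min}(U)\ge3/4$. The columns of $A$ belonging to $y$ form $-\alpha U$, which gives the bound on $\sigma_{\min}(A)$.

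The null space of $A$ is parametrized by $(w,x,v)$ through $y_k=(w_k+\xi_k)/\beta_k$. Since $\sum_k\beta_k^{-2}\le16/3$, the resulting basis $Z$ has $\sigma_{\min}(Z)\ge1$ and $\|Z\|^2=O(t)$. Moreover,

$$Z^THZ=D-\phi\phi^T.$$

Here $\phi$ holds the coefficients of $h$ after the substitution, so that $\|\phi\|^2=O(t)$. The matrix $D$ is block diagonal, with an identity block, blocks $(I-3ee^T)/4$ for $X_2,\dots,X_m$, and the element $-\kappa$. Hence $\|D\|=O(t)$ and $\|D^{-1}\|\le8$.

The two values of $\kappa$ give values of $1-\phi^TD^{-1}\phi$ that differ by one. Choose $\kappa$ so that this number has magnitude at least $1/2$. By the Sherman–Morrison formula, $Z^THZ$ and its inverse both have norm $O(t)$. With the bounds on $Z$, this proves the claim on the reduced Hessian.

Finally, the solution of $Hq+A^T\pi=r_1$, $Aq=r_2$ is

$$q=A^+r_2+Z(Z^THZ)^{-1}Z^T(r_1-HA^+r_2),\qquad \pi=(A^+)^T(r_1-Hq),$$

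where $A^+$ is the pseudoinverse. As $\|H\|\le n$, we get $\|K^{-1}\|=O(t^2n^2/\alpha^2)$. Also $\|K\|\le 2n$. ∎

### 3.2. The Schur complements

The *natural order* of the rows of $K$ is

$$w_m,\dots,w_1,\ X_1,\ \lambda_1,\ X_2,\ \lambda_2,\ \dots,\ X_m,\ \lambda_m,\ y,\ v.$$

For $1\le k\le m$ and $p_{k-1}\le j\le p_k$, *state $(k,j)$* is the point at which $w$, $\lambda_1,\dots,\lambda_{k-1}$ and $x_1,\dots,x_j$ have been eliminated. Put

$$R_k=\sum_{l\ge k}\Bigl(-\xi_l^2+2\mu_l(\sqrt{\eta_l}\,\xi_l-\alpha y_l)-\eta_l\mu_l^2\Bigr).$$

The following lemma describes every state.

**Lemma 3.2.** *In the natural order, the pivots for $w_k$, $x_j$ and $\lambda_k$ are $1$, $\delta_js_j/s_{j-1}$ and $-\eta_k$, so all are admissible. In state $(k,j)$, deleting the rows and columns $y_1,\dots,y_{k-1}$ from $S$ leaves the form*

$$\sum_{i>j}\delta_ix_i^2-\kappa v^2-\frac1{s_j}\Bigl(\sum_{i>j}z_ix_i+\sum_{l\ge k}y_l+\frac v2\Bigr)^2+R_k.\tag{3.3}$$

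*Each $y_l$ with $l<k$ has a negative diagonal element in $G$ and a zero column in $F$.*

**Proof.** Eliminate $w$ first, which produces the terms $-\eta_l\mu_l^2$. Next eliminate $\lambda_1,\dots,\lambda_{k-1}$. Because $U$ is unit lower triangular, this is the same as eliminating $\mu_1,\dots,\mu_{k-1}$, and it produces $(\xi_l-\beta_ly_l)^2$ for each $l<k$. The result is

$$Q_k=\sum_i\delta_ix_i^2-\kappa v^2-h^2+\sum_{l<k}(\beta_l^2y_l^2-2\beta_l\xi_ly_l)+R_k.\tag{3.4}$$

None of $x_1,\dots,x_{p_k},y_1,\dots,y_{k-1}$ occurs in $R_k$. Therefore eliminating $x_1,\dots,x_j$ leaves $R_k$ unchanged, and does not couple any $y_l$, $l<k$, to a remaining $\lambda_r$.

For a linear form $\psi$ in other variables, the expression $\delta_ix_i^2-(z_ix_i+\psi)^2/s_{i-1}$ has pivot $\delta_is_i/s_{i-1}$ in $x_i$ and stationary value $-\psi^2/s_i$. Setting $y_1=\dots=y_{k-1}=0$ and applying this for $i=1,\dots,j$ gives (3.3). The stated pivots can be read from (3.3).

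Just after $\lambda_l$ is eliminated, the diagonal element of $y_l$ is

$$-1/s_{p_l}+\alpha^2/\eta_l\le-3/(4s_{p_l}),\tag{3.5}$$

by (3.1). Later $H^+$ pivots cannot increase it. Later $A^-$ pivots do not change it, since its column of $F$ is zero. ∎

The next lemma is the source of both lower bounds. It shows that once the elements have grown to the order of $\alpha^2/\eta_k$, every remaining way of eliminating a constraint is poor.

**Lemma 3.3.** *Consider a state $(k,j)$ with $\eta_k\ge4\alpha^2s_j$. The pivot $-\eta_k$ for $\lambda_k$ satisfies $\alpha/\eta_k\le\ell\le\sqrt3\,\alpha/\eta_k$. Every other admissible pivot $P$ that involves no variable of $X_k$ satisfies*

$$|\det P|\le\eta_k/2,\qquad\sigma_{\min}(P)\le\eta_k/2,\qquad\ell(P)\ge2\alpha/\eta_k.\tag{3.6}$$

**Proof.** By (3.3), for $l\ge k$, row $\lambda_r$ of $F$ has the element $-\alpha u_{rl}$ in column $y_l$ and the element $\gamma\sqrt{\eta_l}\,u_{rl}$ in each column of $X_{l+1}$. Its other elements vanish. Also $c_{rr}=\sum_{l\ge k}\eta_lu_{rl}^2$, so (3.1) gives

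$$c_{kk}=\eta_k,\qquad \eta_k/4<c_{rr}\le\eta_k/2\quad(r>k).\tag{3.7}$$

The nonzero multipliers for $\lambda_k$ have magnitudes among $\alpha/\eta_k$, $\gamma/\sqrt{\eta_k}$ and $1/2$, and the first always occurs. Since $\sqrt{\eta_k}\le2\alpha$, the first claim follows. The $A^-$ pivot for $\lambda_r$, $r>k$, satisfies (3.6) by (3.7), because its multiplier in row $y_r$ has magnitude $\alpha/c_{rr}$.

Outside $X_k$, all diagonal elements of $G$ are negative, so there is no $H^+$ pivot. The variables $v$ and $y_l$, $l<k$, have zero columns in $F$, so they belong to no $HA$ pivot. Three kinds of block remain.

*(i) Blocks $(y_l,\lambda_r)$ with $l\ge k$.* The determinant is

$$c_{rr}/s_j-\alpha^2u_{rl}^2>\eta_k/(4s_j)-\alpha^2\ge0,$$

so the block is not admissible.

*(ii) Blocks $(x_i,\lambda_r)$ with $i\in X_{l+1}$ and $l>k$.* The diagonal element of $x_i$ is $-g$, where $g=1/2+z_i^2/s_j>1/2$. We have $c_{rr}\ge\eta_k/4+\eta_lu_{rl}^2\ge2\eta_lu_{rl}^2$. Hence the determinant $gc_{rr}-\frac34\eta_lu_{rl}^2$ is positive, and the block is not admissible.

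*(iii) Blocks $(x_i,\lambda_r)$ with $i\in X_{k+1}$.* Let $g$ be as in (ii), and put $u=u_{rk}$ and $f=\gamma\sqrt{\eta_k}\,u$. If the block $P$ is admissible, then $c_{rr}\ge\eta_ku^2$ gives

$$\Delta=|\det P|=f^2-gc_{rr}\le\eta_ku^2/4,\qquad P^{-1}=\frac1\Delta\begin{pmatrix}c_{rr}&f\\f&g\end{pmatrix}.$$

Thus $\sigma_{\min}(P)=\Delta/\|P\|\le\Delta/g\le\eta_k/2$. Row $y_k$ of $E$ is $(-z_i/s_j,\,-\alpha u)$. Its second multiplier therefore has magnitude at least $\alpha ug/\Delta\ge2\alpha/\eta_k$. ∎

## 4. The Tolerance Rule

### 4.1. A lower bound

In a sparse code, the tolerance rule is meant to keep a prescribed order whenever it can. In the following theorem it never departs from that order.

**Theorem 4.1.** *Let $0<\tau\le1/4$, let $t_1,\dots,t_m\ge1$ be integers, and put*

$$n=2m+1+\sum_kt_k,\qquad J=t_1(t_2+1)\cdots(t_m+1).$$

*There is a normalized KKT-matrix with $\sigma_{\min}(A)\ge3/16$ and condition number $O(n^5)$ for which the tolerance rule accepts the natural order. In that order $\tau_*=\tau^J/4$ and $\rho\ge\tau^{-J}$, and $L$ has an element of magnitude $\tau^{-J}$.*

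**Proof.** In Section 3 take $\alpha=1/4$ and

$$s_j=\tau^j\ \ (j\in X_1),\qquad s_j=s_{j-1}s_{p_{k-1}}\ \ (j\in X_k,\ k\ge2),\qquad\eta_k=s_{p_k}/4.$$

Then (3.1) holds. Since $s_{p_k}=(s_{p_{k-1}})^{t_k+1}$ for $k\ge2$, we have $s_p=\tau^J$. Lemma 3.1 gives the conditioning.

By Lemma 3.2, the pivots for $w$ equal $1$ and those for $X_1$ equal $\tau$, so they are accepted. Suppose that state $(k,p_k)$ has been reached. The tolerance is then $\tau$ if $k=1$ and $\eta_{k-1}$ otherwise, so it exceeds $\eta_k$. By Lemma 3.3, the rule must reduce it to $\eta_k$ and eliminate $\lambda_k$. Every pivot for $X_{k+1}$ equals $s_{p_k}/4=\eta_k$, and is therefore accepted.

By induction, $\tau_*=\eta_m$. In state $(m,p)$, the diagonal element of $y_m$ is $-1/s_p$. The multiplier for $\lambda_m$ in that row has magnitude $\alpha/\eta_m=1/s_p$. ∎

### 4.2. An upper bound

In this subsection $K$ is any normalized KKT-matrix with $\sigma_{\min}(A)\ge\sigma$, where $0<\sigma\le1$. We assume $\tau\le1/4$.

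Put $\Phi=\max\{1,\|K_{11}^{-1}\|\}$, with $\Phi=1$ at the start. The elements of $S$ are at most $2N\Phi$ in magnitude, so $\|S\|\le2N^2\Phi$. If $K_{11}$ is expanded by a nonsingular principal submatrix $P$ of $S$, the new inverse is $\operatorname{diag}(K_{11}^{-1},0)+VP^{-1}V^T$ with $\|V\|^2\le1+N^2\Phi^2$. The new value of $\Phi$ therefore satisfies

$$\Phi_{\rm new}\le3N^2\Phi^2\max\{1,\|P^{-1}\|\}.\tag{4.1}$$

The next lemma is a quantitative form of [FM90, Lemma 4.3]. It holds after any sequence of admissible pivots. The sharp constant depends on $\Phi$ appearing only to the first power.

**Lemma 4.1.** *For every remaining row $i$ of $A$, either $c_{ii}>\sigma^2/(16N^2\Phi)$, or there is a $j$ with $f_{ij}^2\ge\sigma^2/(2N)$ whose $HA$ block has determinant at most $-\sigma^2/(4N)$.*

**Proof.** Let $a^T$ be the part of that row of $A$ lying in the eliminated columns, and solve

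$$K_{11}\begin{pmatrix}q\\\pi\end{pmatrix}=-\begin{pmatrix}a\\0\end{pmatrix}.$$

Then $q=-Wa$ and $c_{ii}=a^TWa$. Since $W$ is positive semidefinite with norm at most $\Phi$, we get $\|q\|^2\le\Phi c_{ii}$.

Extend $q$ by zeros, and extend $\pi$ by a one in row $i$ and zeros elsewhere. The vector $Hq+A^T\pi$ vanishes on the eliminated variables and equals row $i$ of $F$ on the others. Hence

$$\sigma\le\|A^T\pi\|\le\Bigl(\sum_jf_{ij}^2\Bigr)^{1/2}+N\sqrt{\Phi c_{ii}}.$$

If $c_{ii}\le\sigma^2/(16N^2\Phi)$, some $j$ therefore has $f_{ij}^2\ge9\sigma^2/(16N)$. At the same time $|g_{jj}|c_{ii}\le\sigma^2/(8N)$, which gives the bound on the determinant. ∎

The first stage splits into $m$ *runs*. Each consists of some number $t\ge0$ of $H^+$ pivots, followed by one pivot of type $A^-$ or $HA$. The following lemma bounds the effect of one run.

**Lemma 4.2.** *Consider a run of the tolerance rule that starts with tolerance $\theta$ and with $\Phi=\Phi_0$. Put $M=2N^2\Phi_0$. Let $\Gamma=3$ for the first run, and $\Gamma=M^{\min\{t,m\}}N^t$ otherwise. Define*

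$$\Psi=54N^4\Phi_0^3\,\Gamma\,\theta^{-t-1},\qquad\theta'=\frac{\sigma^4}{64N^3\Psi}.$$

*Throughout the run, and at its end, the tolerance is at least $\theta'$ and $2N\Phi\le(\theta')^{-7}$.*

**Proof.** Let $d_1,\dots,d_t$ be the $H^+$ pivots. Let $P_j$ be the principal submatrix of the starting matrix $G$ belonging to the first $j$ of them. It is positive definite, with norm at most $M$. Let $r\le t$ be the number of $H^+$ pivots taken before the first reduction of the tolerance in this run, with $r=t$ if there is no reduction.

*Steps $j\le r$.* Here $\det P_j\ge\theta^j$. We claim that the product of the $j-1$ largest eigenvalues of $P_j$ is at most $\Gamma$. In the first run, $P_j$ is a submatrix of $H$ with trace at most $j$, and the arithmetic–geometric mean inequality gives the claim. In later runs, $K_{11}^{-1}$ has at most $m$ negative eigenvalues. Hence $P_j$ is bounded above by a principal submatrix of $H$ plus a positive semidefinite matrix of rank at most $m$. At most $m$ of its eigenvalues can then exceed $N$, which again gives the claim. Consequently $\|P_j^{-1}\|\le\Gamma\theta^{-j}$.

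*Steps $j>r$.* After a reduction, no diagonal element of $G$ exceeds the tolerance, and $H^+$ pivots do not increase these elements. By induction, each $d_j$ is a largest diagonal element of the current $G$, and it equals the tolerance after step $j$. In particular $\theta>d_{r+1}\ge\dots\ge d_j$.

Partition the Cholesky factor of $P_j$ after row $r$ as $\begin{pmatrix}T_1&0\\T_{21}&T_2\end{pmatrix}$. By what was just shown, $T_2$ is a unit lower-triangular matrix with elements of magnitude at most one, multiplied by $\operatorname{diag}(\sqrt{d_{r+1}},\dots,\sqrt{d_j})$. The inverse of that unit triangular matrix has row and column sums of magnitudes at most $2^{j-r-1}$. This is the usual estimate for pivoted Cholesky factors, see Higham [Hig90]. Thus

$$\|T_1^{-1}\|^2\le\Gamma\theta^{-r},\qquad\|T_2^{-1}\|^2\le4^{j-r}/d_j\le\theta^{r-j}/d_j,\qquad\|T_{21}\|^2\le M.$$

All three bounds are at least one, so block inversion gives $\|P_j^{-1}\|\le9M\Gamma\theta^{-j}/d_j$.

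Let $\Phi_j$ be the value of $\Phi$ after $j$ steps. Applying (4.1) once, with $P=P_j$, we obtain

$$\Phi_j\le\Psi\quad(j\le r),\qquad\Phi_j\le\Psi/d_j\quad(r<j\le t).\tag{4.2}$$

*The tolerance.* Put $\zeta=\sigma^2/(4N)$, so that $\theta'\le\min\{\theta,\zeta\}$. There is nothing to prove unless some reduction in the run goes below $\zeta$. Suppose the first such reduction occurs after $j$ steps. If $j>r$, then $d_j\ge\zeta$, so in all cases (4.2) gives $\Phi_j\le\Psi/\zeta$.

At this point no admissible pivot has determinant as large as $\zeta$ in magnitude. Lemma 4.1 therefore gives

$$c_{ii}>\frac{\sigma^2\zeta}{16N^2\Psi}=\theta'$$

for each remaining row $i$. Pivots of type $H^+$ do not decrease $c_{ii}$. An $A^-$ pivot of magnitude above $\theta'$ thus remains available until the run ends, and no reduction goes below $\theta'$.

*The bound on $\Phi$.* Every pivot of the run has determinant at least $\theta'$ in magnitude. Hence $\Phi_j\le\Psi/\theta'$ for $j\le t$, and the last pivot $P$ has $\|P^{-1}\|\le2N^2\Phi_t/\theta'$. By (4.1), $\Phi\le6N^4\Psi^3(\theta')^{-4}$ throughout. The result follows from $\Psi\le1/(64N^3\theta')$. ∎

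**Theorem 4.2.** *Let $K$ be normalized with $\sigma_{\min}(A)\ge\sigma$, where $0<\sigma\le1$, and let $0<\tau\le1/4$. Put $\Lambda=8\log(4N/\sigma)$ and*

$$Y=\min\Bigl\{\Bigl(\frac nm+7m+23+\Lambda\Bigr)^m\log\frac1\tau,\ \ \Bigl(\frac{8n}m+23\Bigr)^m\Bigl(\log\frac1\tau+\Lambda\Bigr)\Bigr\}.$$

*Every execution of the tolerance rule has $\log(1/\tau_*)\le Y$ and $\log\rho\le7Y$.*

**Proof.** Let run $k$ contain $t_k$ pivots of type $H^+$, and let $\theta'_k$ be its value of $\theta'$. Define

$$Y_1=(t_1+1)\log(1/\tau)+\Lambda,\qquad Y_k=\bigl(t_k+7\min\{t_k,m\}+23\bigr)Y_{k-1}.$$

We show that $\log(N/\theta'_k)\le Y_k$. In the notation of Lemma 4.2,

$$N/\theta'=3456\,N^8\sigma^{-4}\,\Phi_0^3\,\Gamma\,\theta^{-t-1}.$$

For $k=1$ we have $\Phi_0=1$, $\Gamma=3$ and $\theta=\tau$, which gives the claim. For $k\ge2$, Lemma 4.2 and the induction hypothesis give $\log(N/\theta)\le Y_{k-1}$ and $\log\Phi_0\le\log M\le7Y_{k-1}$. Since $\Lambda\le Y_{k-1}$,

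$$\log(N/\theta'_k)\le\bigl(1+21+7\min\{t_k,m\}+t_k+1\bigr)Y_{k-1}=Y_k.$$

Lemma 4.2 now yields $\log(1/\tau_*)\le Y_m$ and $\log\rho\le7Y_m$.

It remains to apply the arithmetic–geometric mean inequality with $\sum_kt_k\le n$. For the first expression in $Y$, use $\min\{t_k,m\}\le m$ and $Y_1\le(t_1+1+\Lambda)\log(1/\tau)$. For the second, use $\min\{t_k,m\}\le t_k$ and $Y_1\le(t_1+1)(\log(1/\tau)+\Lambda)$. ∎

Together, the two theorems determine the worst case.

**Corollary 4.1.** *Fix $0<\tau\le1/4$ and $0<\sigma\le3/16$. Let $\bar\tau$ be the infimum of $\tau_*$, and $\bar\rho$ the supremum of $\rho$, over all executions of the tolerance rule on normalized KKT-matrices with $n$ variables, $m$ constraints and $\sigma_{\min}(A)\ge\sigma$. For fixed $m$ and $n\to\infty$,*

$$\frac{\log(1/\bar\tau)}{(n/m)^m\log(1/\tau)}\to1\qquad\text{and}\qquad1-o(1)\le\frac{\log\bar\rho}{(n/m)^m\log(1/\tau)}\le7+o(1).$$

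*Uniformly for $n\ge3m+1$, it holds that $\log\log\bar\rho=\Theta(m\log(n/m))$.*

**Proof.** The upper bounds follow from Theorem 4.2. For the lower bounds, apply Theorem 4.1 with every $t_k$ at least $t=\lfloor(n-1)/m\rfloor-2$. Then $J\ge t(t+1)^{m-1}$. For the uniform statement, note that $t\ge1$ and $t+1\ge\sqrt{n/m}$. ∎

Taking $\tau=0.1$, $m=10$ and all $t_k=1$ gives the example of order 41 mentioned in Section 1.

## 5. Undominated Rules

### 5.1. Element growth

In Theorem 4.1 the rule accepts pivots that only just pass the test. The following theorem shows that doubly exponential growth persists when the best pivot is sought.

**Theorem 5.1.** *For every $m\ge1$ there is a normalized KKT-matrix with $n=3m+1$ and $\sigma_{\min}(A)\ge2^{-9}$ on which every undominated rule gives*

$$\rho\ge16^{(3/2)^m-1}.$$

*The condition number of $K$ is $O(m^3)$, and that of the reduced Hessian is $O(1)$.*

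**Proof.** In Section 3 take $X_k=\{k\}$, $\alpha=2^{-8}$ and

$$s_k=\tfrac14s_{k-1}^{3/2},\qquad\eta_k=4\alpha^2s_{k-1}.$$

Then (3.1) holds and $s_k=16^{1-(3/2)^k}$. Lemma 3.1 gives the conditioning. It suffices to show that an undominated rule reaches state $(m,m)$, where $-1/s_m$ is an element of $S$.

*Initial steps.* Suppose that the eliminated variables form a proper subset of $w$. Any remaining $w_k$ gives the pivot $1$, with $\ell=\sqrt{\eta_k}\le2\alpha$. We show that this dominates every admissible pivot other than the $1\times1$ pivots for $w$.

The only other $H^+$ pivot is that for $x_1$. It equals $1/4$ and has $\ell\ge4z_1>1$.

Now let $P$ contain some $\lambda_r$. All elements of $S$ are at most $1$ in magnitude, and those in column $\lambda_r$ are at most $2\alpha$. Hence $|\det P|$ and $\sigma_{\min}(P)$ are at most $4\alpha$. To bound $\ell(P)$, use $E=(EP^{-1})P$. If $P$ does not contain $y_r$, the element in position $(y_r,\lambda_r)$ gives $\alpha\le4\alpha\,\ell(P)$. If it does, the element in position $(v,y_r)$ gives $1/2\le2\ell(P)$. In both cases $\ell(P)\ge1/4>2\alpha$.

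The rule therefore eliminates all of $w$ first, and reaches state $(1,0)$.

*State $(k,k-1)$.* Write $s=s_{k-1}$. The pivot for $x_k$ is $d=\delta_ks_k/s\ge\sqrt s/16$. To find its column, make $Q_k$ in (3.4) stationary in $x_1,\dots,x_{k-1}$, with $x_k=1$ and the other variables zero. The equations $\delta_ix_i=z_ih$ and the identity $\sum_{i<k}z_i^2/\delta_i=1-s$ give

$$h=z_k/s\le1/\sqrt s,\qquad x_i=z_ih/\delta_i\quad(i<k).$$

For $l<k$, the element in row $y_l$ is therefore $-h-\gamma\beta_lx_{l+1}$. Since $\beta_l=1/(2\sqrt{s_{l-1}})$ and $z_{l+1}\le\sqrt{s_l}/2$, we have

$$4\gamma\beta_lz_{l+1}\le1.\tag{5.1}$$

Thus $\gamma\beta_lx_{l+1}\le h$ when $l<k-1$. When $l=k-1$, we have $\gamma\beta_lx_{l+1}=\gamma\beta_{k-1}\le1/\sqrt s$. By (3.3), the other off-diagonal elements of the column have magnitude at most $h$. All of them are consequently at most $2/\sqrt s$, and the pivot for $x_k$ has $\ell\le32/s$.

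Lemma 3.3 applies in this state. It shows that each admissible pivot $P$ not involving $x_k$ has

$$|\det P|\le\eta_k<d,\qquad\sigma_{\min}(P)\le\eta_k<d,\qquad\ell(P)\ge\alpha/\eta_k=64/s.$$

An $HA$ pivot involving $x_k$ is $\operatorname{diag}(d,-c_{rr})$, and it satisfies the same inequalities by (3.7). Hence the pivot for $x_k$ dominates all others, and it is taken.

*State $(k,k)$.* By Lemma 3.3, the pivot for $\lambda_k$ dominates all others, and it is taken. Induction on $k$ completes the proof. ∎

In the natural order, the leading diagonal element is at every step of the first stage a best admissible pivot in all three measures. The same growth therefore occurs in a threshold scheme that tests any of these measures, relaxes the test when nothing passes, and always tries the leading element first.

### 5.2. The direction of negative curvature

Let $S$ now be the Schur complement left by the first stage. Up to a permutation, the second stage gives $S=L_{22}B_2L_{22}^T$. Let $\lambda_*<0$ be the least eigenvalue of $B_2$, with unit eigenvector $u_*$. The direction $d$ of [FM90, Theorem 4.2] is obtained by giving the remaining variables the values

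$$b=\pm\sqrt{-\lambda_*}\,L_{22}^{-T}u_*$$

and making the form of $K$ stationary in the eliminated ones. It satisfies $Ad=0$ and $d^THd=b^TSb=-\lambda_*^2$.

The next theorem shows that the growth damages this direction even without rounding errors.

**Theorem 5.2.** *Apply an undominated rule to the matrix of Theorem 5.1, and assume that the multipliers of the second stage are bounded independently of $m$. Then*

$$0<-\frac{d^THd}{d^Td}\le16^{-(3/2)^m+O(m)},$$

*although some unit vector in the null space of $A$ has curvature at most $-3/8$.*

**Proof.** The coordinate direction $v$ is feasible and has curvature $-\kappa-1/4\le-3/8$. It suffices to prove the displayed bound for large $m$.

Put $\omega=-d^THd$ and $\chi=\|L_{22}\|\,\|L_{22}^{-1}\|$. The assumption gives $\chi=2^{O(m)}$. By (3.5), $S$ has an eigenvalue at most $-3/(4s_m)$, so $|\lambda_*|\ge3/(4s_m\|L_{22}\|^2)$. Since $\|b\|^2\le|\lambda_*|\,\|L_{22}^{-1}\|^2$,

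$$\|b\|^2\le\tfrac43\chi^2s_m\,\omega.\tag{5.2}$$

Formula (3.4) also holds for $k=m+1$, with $R_{m+1}=0$. The vector $b$ consists of $y$ and $v$, and stationarity of $Q_{m+1}$ in $x$ gives

$$x_1=z_1h,\qquad x_{l+1}=4(z_{l+1}h+\gamma\beta_ly_l).$$

The components of $Sb$ are $-h+\beta_l^2y_l-\beta_l\xi_l$ and $-h/2-\kappa v$. Substituting for $x$, and using (5.1) and $\beta_l^2\le1/(4s_{m-1})$, we get

$$\omega\le\|b\|\,\|Sb\|\le2\sqrt{m+1}\,|h|\,\|b\|+\frac{\|b\|^2}{2s_{m-1}}.$$

For large $m$ we have $\chi^2\le\frac34s_{m-1}/s_m$, so (5.2) bounds the last term by $\omega/2$. Hence $\omega^2\le16(m+1)h^2\|b\|^2$, and (5.2) yields $\omega\le\frac{64}3(m+1)\chi^2s_mh^2$. Finally $d^Td\ge x_1^2=\frac34h^2$, so that

$$\omega/d^Td\le29(m+1)\chi^2s_m.\qquad∎$$

## 6. A Rule with an Exponential Bound

The restriction to admissible pivots does not by itself force superexponential growth. Let $M$ and $f$ be the largest magnitudes of elements of $S$ and $F$, with $f=0$ if $F$ is empty, and let $c=\max_ic_{ii}$. Define the *fallback pivot* to be the $A^-$ pivot $-c$ if $2cM\ge f^2$. Otherwise, let it be an $HA$ block with $|f_{ij}|=f$. This is a rescaled version of the comparison of Bunch and Parlett [BP71], confined to the rows of $A$.

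**Theorem 6.1.** *Let $K$ be normalized, let $A$ have full row rank, and fix $\nu>0$. The fallback pivot is always admissible. If each step of the first stage takes either an admissible pivot with $\ell(P)\le\nu$ or the fallback pivot, then*

$$\rho\le\max\{8,\,1+2\nu\}^N.$$

**Proof.** A pivot with $\ell(P)\le\nu$ changes each element of $S$ by at most $2\nu M$. Since $C$ is positive semidefinite, its elements are at most $c$ in magnitude. By Lemma 4.1, $c$ and $f$ are not both zero.

If $2cM\ge f^2$, then $c>0$, so the pivot is admissible. Each element changes by at most $\max\{f^2/c,\,f,\,c\}\le2M$.

Otherwise $|g_{jj}|c_{ii}<f^2/2$, so the block has determinant below $-f^2/2$ and is admissible. Also $c\le f$, so the two columns of $E$ have elements bounded by $M$ and $f$ respectively. Each element of $EP^{-1}E^T$ is then at most

$$\frac{M^2c+2Mf^2+Mf^2}{f^2/2}\le7M$$

in magnitude. There are at most $N$ steps. ∎

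Theorems 5.1 and 6.1 together show that an exponential growth bound is attainable with admissible pivots, and that every rule attaining one must sometimes take a dominated pivot.

## 7. Discussion

The results do not contradict the convergence theory of [FM90], which needs only the existence of constants for a fixed problem. They show that these constants cannot be bounded by a single exponential in the dimension, even when $K$ has polynomial condition number. The growth can be removed by keeping a fixed bound on the multipliers and using the fallback pivot when no pivot meets it. That pivot takes no account of sparsity, and Theorem 6.1 does not bound $\|L\|$.

The examples are dense, and their elements need many digits when $m$ is large. The latter is unavoidable. If all elements of a normalized $K$ are integer multiples of $1/q$, then each element of a Schur complement is a ratio of two minors, and Hadamard's inequality gives $\rho\le(q\sqrt N)^N$. The lower bounds are thus best read as statements about dimension: a prescribed growth $R$ can be reached at order $O(\log\log R)$, whereas the standard unrestricted strategies need order $\Omega(\log R)$. We make no claim about how often such growth occurs in practice.

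Two constants are left undetermined. One is the leading constant of $\log\bar\rho$ in Corollary 4.1, which lies between 1 and 7. The other is the best base in place of $3/2$ in Theorem 5.1.
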